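\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cM}{\mathcal M}\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{{\rm tr}}\newcommand{\op}{{\rm op}}

\title{A Logarithmic Threshold for the Singularity of Optimal Designs
for Random Parameter Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often the optimal design for a subsystem of parameters has a singular
moment matrix. We consider the A-criterion in trigonometric regression with $m$
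parameters. The $m\times k$ coefficient matrix has independent standard Gaussian
entries, as in the tests of the interior point method of Lu and Pong. We prove that
the answer changes when $k$ is of order $\log m$. For $2\le k\le c\log m$, with
probability tending to one, every optimal design is singular. For $k\ge C\log m$,
with probability $1-e^{-ck}$, the optimal moment matrix is unique and well
conditioned. Here $c$ and $C$ are absolute constants. In the first regime, the
optimal moment matrices on finite grids are all positive definite, but they
degenerate as the grid is refined.
\end{abstract}

\section{Introduction}\label{intro}

Let $m=2N+1$, and consider trigonometric regression with the regression vector
\[
x(\theta)=(1,\sqrt2\cos\theta,\sqrt2\sin\theta,\ldots,\sqrt2\cos N\theta,\sqrt2\sin N\theta)^T .
\]
A design is a probability measure $\mu$ on the circle. Its moment matrix is
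$\cM(\mu)=\int xx^Td\mu$, which equals $I$ for the uniform design. Given
$K\in\R^{m\times k}$ with $k\le m$, an A-optimal design solves
\begin{equation}\label{design}
\begin{array}{rl}
\min\limits_\mu & \tr(K^T\cM(\mu)^\dagger K)\\
{\rm s.t.} & {\rm Range}(K)\subseteq{\rm Range}(\cM(\mu)).
\end{array}
\end{equation}
The problem is convex in $\cM(\mu)$ and has a solution \cite{Puk}. A design is called
singular if its moment matrix is. Such a design has fewer than $m$ support points, and
it does not allow the regression function to be estimated.

Singularity also matters for computation. Yu's convergence theorem for the
multiplicative algorithm \cite{Yu} has an assumption that forces a positive definite
limit. Lu and Pong \cite{LP} prove convergence of their interior point method without
it, and they remark that it is likely to fail when $K$ is not invertible
\cite[Remark~3.1(c)]{LP}. Their theorem that the method finds a design of maximum
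cardinality still assumes that a nonsingular optimal design exists
\cite[Theorem~3.1(b)]{LP}. In their tests, $K$ has independent standard Gaussian
entries and the design space is a fine grid. This suggests a question:
\begin{quote}
\emph{For Gaussian $K$, how many columns are needed before the optimal design is likely
to be nonsingular?}
\end{quote}
On a fixed finite grid the question is trivial. The range of a singular moment matrix
lies in one of finitely many proper subspaces, so almost surely every feasible design is
nonsingular. The meaningful question concerns the limit of fine grids, which is
\eqref{design}. We take the trigonometric model because both the model and the law of $K$
are invariant under rotations of the circle.

Singular optimal designs have a long history. Elfving \cite{Elf} described the case $k=1$
geometrically, and Silvey \cite{Sil} and Pukelsheim \cite{Puk} developed optimality
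conditions that cover singular matrices. For trigonometric regression, designs for single
coefficients and for pairs of coefficients are studied in \cite{DM,DMS}. A complex version
of \eqref{design} defines the atomic norm used in spectral estimation with $k$ snapshots
\cite{LC,YX}, where the emphasis is on recovering a sparse signal. Positive definiteness of
Toeplitz maximum likelihood estimates, a different objective, is studied in \cite{FM}.
We know of no earlier result that locates the transition in \eqref{design} between $k=1$
and the trivially nonsingular case $k=m$.

We show that the transition occurs at $k\asymp\log m$. For small $k$, the proof examines
the information matrix of the real and imaginary parts of $x(\theta+iy)$. Randomness makes
this $2\times2$ matrix anisotropic at every dyadic height $y$, and an exact identity turns
anisotropy into loss of information at greater heights. After $O(k)$ dyadic steps the
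information is too small to be compatible with a nonsingular optimum. We borrow the
two-sided shift from Pfister's proof \cite{Pf} of the Mermin--Wagner theorem, and another
step is modeled on Wegner's estimate \cite{Weg}. For large $k$, we combine a continuity
argument with an inequality of Pisier \cite{Pis}.

Section~\ref{sec:opt} describes nonsingular optimal designs, and Section~\ref{sec:main}
states the main theorem. Its two parts are proved in Sections~\ref{sec:small}
and~\ref{sec:large}. Section~\ref{conclude} lists what remains open. Two auxiliary lemmas
are proved in the appendix.

\subsection{Notations}

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the
trace inner product, and $\|\cdot\|_\op$ for the spectral norm. We put
$\|Z\|_X^2=\tr(Z^TXZ)$. The letters $c$ and $C$ denote positive absolute constants that may
change from line to line. The matrix $K$ is standard Gaussian whenever a probability is taken.

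A matrix $Z$ with $m$ rows is identified with the vector-valued trigonometric polynomial
$Z(\theta)=Z^Tx(\theta)$, which extends to complex $\theta$. Let
$\cT={\rm span}\{x(\theta)x(\theta)^T:\theta\in\R\}$, a space of dimension $2m-1$.
The unitary matrix $U$ with $Ux(\theta)=(e^{ia\theta})_{a=-N}^N$ carries $\cT$ onto the
Hermitian Toeplitz matrices. The moment matrices are exactly the positive semidefinite
elements of $\cT$ with trace $m$. A \emph{rotation} is an orthogonal matrix $R_\phi$ with
$x(\theta+\phi)=R_\phi x(\theta)$ for all $\theta$. The average of $R_\phi ER_\phi^T$ over
$\phi$ is $(\tr E/m)I$ for $E\in\cT$.

We use the following standard facts, where $G$ and $G'$ are standard Gaussian vectors.
\begin{enumerate}[(F1)]
\item If $f$ is $\ell$-Lipschitz, then $\P(|f(G)-\E f(G)|>t)\le2e^{-t^2/2\ell^2}$. The maximum
of $n$ such functions has mean at most $\max\E f+\ell\sqrt{2\log n}$. If $\P(G\in A)\ge1/2$,
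then $\P({\rm dist}(G,A)>t)\le e^{-t^2/2}$. See \cite{Led}.
\item Let $F$ be an $\ell$-Lipschitz map between Euclidean spaces with $\E F(G)=0$. Then
$\E\|F(G)\|^2\le\E\|DF(G)\|^2$ (Poincar\'e), and $\E\nu(F(G))\le\frac\pi2\ell\,\E\nu(G')$ for
every seminorm $\nu$ \cite{Pis}.
\item The supremum of a seminorm of a trigonometric polynomial of degree at most $m$ is at
most twice its maximum over a grid of $Cm$ points (Bernstein).
\end{enumerate}

\section{Nonsingular optimal designs}\label{sec:opt}

Call a matrix $Y$ with $m$ rows \emph{flat} if $\|Y(\theta)\|^2=km$ for all real $\theta$.
Equivalently,
\begin{equation}\label{flat}
\tr(Y^TEY)=k\,\tr E\qquad\forall E\in\cT .
\end{equation}
In particular $\|Y\|^2=km$. A positive definite moment matrix $M$ lies in the relative interior
of the set of moment matrices. It is therefore optimal if and only if
$\|K^TM^{-1}x(\theta)\|$ is constant. After scaling, for $K\ne0$, a nonsingular optimal design
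exists if and only if
\begin{equation}\label{KKT}
K=XY,\qquad X\in\cT,\quad X\succ0,\quad Y\mbox{ flat},
\end{equation}
and then $mX/\tr X$ is optimal. If $Y,Y'$ are flat and $X,X'\in\cT$ are arbitrary, then
$\|Y\|_X^2=\|Y'\|_X^2$, and likewise for $X'$. This gives
\begin{equation}\label{two}
\langle XY-X'Y',Y-Y'\rangle=\tfrac12\|Y-Y'\|_{X+X'}^2 .
\end{equation}
Let $\cR$ be the set of $K$ for which \eqref{KKT} holds with $Y(\theta)$ of degree exactly $N$.

\begin{lemma}\label{reg}
Let $k\ge2$. The matrices $K\notin\cR$ that satisfy \eqref{KKT} form a null set. The set $\cR$ is
open. On $\cR$, the pair $(X,Y)$ is unique and smooth in $K$, the map $E\mapsto EY$ is injective on
$\cT$, and the derivative $DY$ is self-adjoint with
$0\le\langle\dot K,DY\dot K\rangle\le\|\dot K\|^2_{X^{-1}}$.
\end{lemma}

\begin{proof}
Let $Y$ be flat of degree exactly $n$, and let $n'\ge n$. We claim that the products
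$Y(\theta)^TZ(\theta)$ with $\deg Z\le n'$ give all trigonometric polynomials of degree at most
$n+n'$. This is clear for $n=0$. Otherwise put $z=e^{i\theta}$. The components of $z^nY(\theta)$
are polynomials in $z$ of maximal degree $2n$. They do not all vanish at $0$, and they have no other
common zero because $Y(\theta)^TY(\theta)=km$ for complex $\theta$. Two generic combinations of them
are thus coprime of degree $2n$. The claim follows from B\'ezout's identity on taking real parts.

With $n'=n$, the claim shows that flat matrices of degree exactly $n$ form a manifold of dimension
$(2n+1)k-(4n+1)$. With $n'=N$, it shows that $E\mapsto EY$ has rank $2(n+N)+1$. These numbers add up
to $mk-2(N-n)(k-1)$, so the case $n<N$ contributes a null set. For $n=N$ the map $E\mapsto EY$ is
injective. By \eqref{two}, $Y$ is unique, and hence so is $X$.

The derivative of \eqref{flat} with respect to $X$, where $Y=X^{-1}K$, is the form
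$-2\langle EY,X^{-1}E'Y\rangle$. It is negative definite, so the implicit function theorem gives
openness and smoothness. Finally, $\dot K=X\dot Y+\dot XY$, and every derivative of $Y$ is orthogonal
to $\cT Y$ by \eqref{flat}. Hence $\langle\dot K_1,\dot Y_2\rangle=\langle X\dot Y_1,\dot Y_2\rangle$ for
any two directions. Together with the Cauchy--Schwarz inequality, this gives the last assertion.
\end{proof}

\section{The threshold}\label{sec:main}

\begin{theorem}\label{main}
There are absolute constants $c,C,m_0>0$ such that the following statements hold for all odd
$m\ge m_0$ and standard Gaussian $K\in\R^{m\times k}$.
\begin{enumerate}[\rm (a)]
\item If $2\le k\le c\log m$, then with probability at least $1-\exp(-(\log m)^{1/5})$ every optimal
design of \eqref{design} is singular.
\item If $0<\epsilon\le1/2$ and $C\epsilon^{-2}\log m\le k\le m$, then with probability at least
$1-e^{-c\epsilon^2k}$ the optimal moment matrix $M^*$ is unique and $\|M^*-I\|_\op\le\epsilon$.
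\end{enumerate}
\end{theorem}

The theorem has the following consequence for the finite problems to which the method of \cite{LP}
is applied.

\begin{corollary}
Let $M_n$ be an optimal moment matrix among designs on $n\ge m$ equally spaced points. Almost surely
$M_n\succ0$ for every $n$. On the event in Theorem~\ref{main}{\rm(a)}, $\lambda_{\min}(M_n)\to0$ as
$n\to\infty$. On the event in Theorem~\ref{main}{\rm(b)}, $M_n=M^*$ for all large $n$.
\end{corollary}

\begin{proof}
The first claim was explained in Section~\ref{intro}. A positive definite moment matrix is a relative
interior point, so it is attained on every sufficiently fine grid. This proves the last claim. By
convexity, such matrices approximate the optimal value of \eqref{design}. Hence the optimal values on
the grids converge to it, and a positive definite accumulation point of $\{M_n\}$ would be optimal for
\eqref{design}.
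\end{proof}

\begin{remark}
Lu and Pong's expectation of singularity is thus correct, in the limit of fine grids, when $k$ is small
compared with $\log m$. It fails once $k$ is a large multiple of $\log m$, although $K$ is then still far
from invertible. The theorem is asymptotic and makes no claim about the small values of $m$ in their tests.
\end{remark}

\section{Singularity for small $k$}\label{sec:small}

Throughout this section $m$ is large, $2\le k\le\log m$, and $L=(\log m)^{1/5}$. We assume that
\begin{equation}\label{hyp}
\P(\cR)\ge e^{-L}
\end{equation}
and deduce $\log m\le Ck$. By Lemma~\ref{reg}, this proves Theorem~\ref{main}(a).

\subsection{Information at a complex point}

For $\zeta=\theta+iy$ with $y>0$, we have $x(\zeta)^Tx(\zeta)=m$ and $\|x(\zeta)\|^2=\sinh(my)/\sinh y$.
Define
\[
\psi=\frac{\sqrt2}{\|x(\zeta)\|}\,[\,{\rm Re}\,x(\zeta),\ {\rm Im}\,x(\zeta)\,]\in\R^{m\times2},
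\qquad \beta_0(y)=\frac{m\sinh y}{\sinh(my)}<1 .
\]
Then $\psi^T\psi={\rm diag}(1+\beta_0,1-\beta_0)$. For positive definite $X\in\cT$, consider the
information matrix $S=(\psi^TX^{-1}\psi)^{-1}$. Write its eigenvalues as $\rho(1\pm\beta)$ with
$0\le\beta<1$, and put $q=\rho(1-\beta^2)$. The trace and the traceless part of $S^{-1}$ give
\begin{equation}\label{qb}
q=\frac{\|x(\zeta)\|^2}{x(\zeta)^*X^{-1}x(\zeta)},\qquad
\beta=\frac{|x(\zeta)^TX^{-1}x(\zeta)|}{x(\zeta)^*X^{-1}x(\zeta)} .
\end{equation}

Write $X=\int xx^Td\mu$, where $\mu$ is a positive measure of infinite support. Let $\varphi_j(z)$ be its
orthonormal polynomials on the unit circle, and let $\varphi_j^*(z)=z^j\overline{\varphi_j(1/\bar z)}$.
We use the following facts from \cite{Sim}. The polynomial $\varphi_j^*$ has no zeros in the closed disc.
The measure $d\theta/(2\pi|\varphi_j^*|^2)$ has the same Fourier coefficients as $\mu$ up to order $j$.
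The Christoffel--Darboux formula reads
\begin{equation}\label{CD}
\kappa(z,w):=\sum_{j<m}\varphi_j(z)\overline{\varphi_j(w)}
=\frac{\varphi_m^*(z)\overline{\varphi_m^*(w)}-\varphi_m(z)\overline{\varphi_m(w)}}{1-z\bar w}.
\end{equation}
Since reproducing kernels are unique, for $z=e^{i\zeta}$ we have
\begin{equation}\label{ker}
x(\zeta)^*X^{-1}x(\zeta)=|z|^{-2N}\kappa(z,z),\qquad x(\zeta)^TX^{-1}x(\zeta)=\kappa(z,1/\bar z).
\end{equation}

\begin{lemma}\label{ident}
\begin{enumerate}[\rm (a)]
\item If $H$ is a traceless symmetric $2\times2$ matrix, then $X+\psi H\psi^T\in\cT$. This matrix is
positive definite if and only if $S+H\succ0$, and its information matrix is then $S+H$.
\item $(\partial_\theta^2+\partial_y^2)\log(1/q)=(\beta_0^2-\beta^2)/\sinh^2y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By analytic continuation, the real and imaginary parts of $x(\zeta)x(\zeta)^T$ belong to $\cT$. They span
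the matrices $\psi H\psi^T$. The rest of (a) follows from $v^TSv=\min\{p^TXp:\psi^Tp=v\}$.

For (b), put $f=|\varphi_m^*|^2-|\varphi_m|^2$ and $g=\varphi_m^*\varphi_m'-(\varphi_m^*)'\varphi_m$.
Formula \eqref{CD} gives $\kappa(z,z)=f/(1-|z|^2)$. Letting $w\to1/\bar z$ in it gives
$|\kappa(z,1/\bar z)|=|z|^{-2N}|g|$. Thus $\beta=(1-|z|^2)|g|/f$, and
\[
\partial_z\partial_{\bar z}\log\kappa(z,z)=\frac1{(1-|z|^2)^2}-\frac{|g|^2}{f^2}
=\frac{1-\beta^2}{(1-|z|^2)^2}.
\]
The Laplacian of $\log\kappa(z,z)$ in $(\theta,y)$ is therefore $(1-\beta^2)/\sinh^2y$. Subtract the same
identity for $X=I$, where $\beta=\beta_0$.
\end{proof}

\subsection{An energy bound}

Let $\sigma_n(K)=\max\{\langle K,Z\rangle:\deg Z\le n,\ \|Z(\theta)\|^2\le km\mbox{ for all real }\theta\}$.
The next lemma says that lowering the degree by $n$ costs $O(nk)$. It is proved in the appendix.

\begin{lemma}\label{incr}
With probability at least $1-1/m$, we have $\|K\|\le2\sqrt{km}$ and $\sigma_N(K)-\sigma_{N-n}(K)\le Cnk$
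for all integers $n\in[m^{0.7},N]$.
\end{lemma}

Call this event $\cE$, and let $\P_0$ and $\E_0$ denote conditioning on $\cR\cap\cE$. By \eqref{hyp},
$\P(\cR\cap\cE)\ge e^{-L}/2$. The measure $\P_0$ is invariant under rotations. In
Lemmas~\ref{energy}--\ref{aniso} we fix $\zeta$ with $m^{-0.9}\le y\le m^{-0.7}$. For $K\in\cR$, put
$W=\psi^TY$. Let $B$ be the least number of the form $2^j\sqrt k$, with $j\ge0$ an integer, such that
$B\ge\|W\|$. Define
\[
\xi=q^2B^2/k .
\]
Since $\|W\|^2\le2km$, the variable $B$ takes $O(\log m)$ values.

\begin{lemma}\label{energy}
There is an absolute constant $C_1\ge1$ with $\E_0\,q\le C_1$ and $\E_0(qB^2/k)\le C_1$.
\end{lemma}

\begin{proof}
On $\cR\cap\cE$ we have $k\,\tr X=\langle K,Y\rangle\le2km$. By \eqref{qb} and Cauchy--Schwarz,
$q\le x(\zeta)^*Xx(\zeta)/\|x(\zeta)\|^2$. Averaging over rotations gives $\E_0\,q\le2$.

Put $F(z)=z^NY(\zeta)$, a polynomial in $z$. By \eqref{ker}, $q\|W\|^2=2\|F(z)\|^2/\kappa(z,z)$. It suffices
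to bound the average of this quantity over $\theta$ by $Ck$ for each $K\in\cR\cap\cE$.

Let $s=\lceil1/y\rceil$ and $2N-s<j\le2N$, and expand $F/\varphi_j^*=\sum_{a\ge0}f_az^a$. For $s\le n\le N$,
let $Z$ attain $\sigma_{N-n}(K)$. Since $\|Z\|_X^2\le k\,\tr X=\langle K,Y\rangle$,
\[
\int\|Y(\theta)-Z(\theta)\|^2d\mu=\|Y-Z\|_X^2\le2\langle K,Y-Z\rangle\le Cnk .
\]
Because $Y$ is flat, the integrand has degree at most $2N-n<j$. We may therefore replace $\mu$ by
$d\theta/(2\pi|\varphi_j^*|^2)$. As $z^NZ$ is divisible by $z^n$, Parseval's identity gives
$\sum_{a<n}\|f_a\|^2\le Cnk$. This also holds for $n>N$, since $\sum_a\|f_a\|^2=k\,\tr X$. Hence the
average of $\|F/\varphi_j^*\|^2$ over $|z|=e^{-y}$ is $\sum_a\|f_a\|^2e^{-2ay}\le Csk$.

The polynomials $z^{2N-j}\varphi_j^*$, $0\le j\le2N$, also form an orthonormal basis, so
$\kappa(z,z)\ge e^{-2}\sum_{j>2N-s}|\varphi_j^*(z)|^2$. Comparing arithmetic and harmonic means, we obtain
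\[
\frac{\|F(z)\|^2}{\kappa(z,z)}\le\frac{e^2}{s^2}\sum_{2N-s<j\le2N}\frac{\|F(z)\|^2}{|\varphi_j^*(z)|^2}.
\]
The right side has average at most $Ck$.
\end{proof}

\subsection{Two anticoncentration estimates}

Let $\Gamma$ be the operator $V\mapsto\psi^TDY(\psi V)$ on $\R^{2\times k}$. We let $2\times2$ matrices act on
this space by left multiplication. Lemma~\ref{reg} gives $0\preceq\Gamma\preceq S^{-1}$. For a fixed symmetric
$2\times2$ matrix $H$, define
\[
\Theta_H(K)=K+\psi HW=(X+\psi H\psi^T)Y,\qquad K\in\cR .
\]
If $\Theta_H$ is injective on $A\subseteq\cR$, a change of variables gives
\begin{equation}\label{cov}
\P(\Theta_HA)=\E\Big[1_A\,|\det(I+H\Gamma)|\,\exp\big(-\langle\psi^TK,HW\rangle-\tfrac12\|\psi HW\|^2\big)\Big].
\end{equation}
If $H\succeq0$, the determinant is at least one. In this case $\Theta_H$ is injective on $\cR$: by
\eqref{two}, equal images force $Y=Y'$, and hence $K=K'$.

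\begin{lemma}\label{wegner}
For $0<t\le1$, we have $\P(\cR,\ \xi\le t)\le e^{L/2}t^{1/4}$.
\end{lemma}

\begin{proof}
Put $R=\sqrt k\,t^{-1/4}$, so that $\P(\|\psi^TK\|>R)\le2\sqrt t$. Fix a value of $B$, and let $A$ be the set of
$K\in\cR$ with this value, $\xi\le t$ and $\|\psi^TK\|\le R$. On $A$ we have
$0<\lambda_{\min}(S)\le q\le\eta:=\sqrt{kt}/B$.

Let $\lambda=1/(RB)$. The traceless symmetric $2\times2$ matrices form a Euclidean plane under $\|\cdot\|_\op$.
For $H$ in the disc $\|H\|_\op\le\lambda$ of this plane, \eqref{cov} gives
$\P(\Theta_{\lambda I+H}A)\ge c\,\P(A)$.

Suppose that $\Theta_{\lambda I+H}(K)=\Theta_{\lambda I+H'}(K')$, where $K,K'\in A$ and $H,H'$ lie in the disc.
By \eqref{two} and Lemma~\ref{ident}(a),
\[
\|Y-Y'\|^2_{X+X'+\psi(2\lambda I+H+H')\psi^T}=0,
\]
so $Y=Y'$. Since $E\mapsto EY$ is injective, $X'=X+\psi(H-H')\psi^T$, and therefore $S'=S+H-H'$. The condition
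$0<\lambda_{\min}(S+H-H')\le\eta$ confines $H'$ to an annulus of width at most $\eta$. This annulus meets the disc
in area at most $C\eta\lambda$. So each point belongs to $\Theta_{\lambda I+H}A$ for a set of $H$ of at most this area.

Integrating over the disc gives $\lambda^2\P(A)\le C\eta\lambda$, that is, $\P(A)\le Ckt^{1/4}$. Sum over $B$ and use
$C(\log m)^2\le e^{L/2}$.
\end{proof}

\begin{lemma}\label{aniso}
For $0<t\le16C_1^2$, put $k_t=k\sqrt t+L$. Then
\[
\P\Big(\cR,\ \beta\ge\frac1{16\sqrt{k_t}}\Big)\ge c\,\big(\P(\cR,\ \xi\le t)-e^{-3L}\big).
\]
\end{lemma}

\begin{proof}
Write $\gamma=1/(16\sqrt{k_t})$. Partition $\cR$ into classes according to $B$ and the power of two $r$ with
$r\le\rho<2r$. The event $\{\xi\le t,\ \beta\ge\gamma\}$ is already counted on the left side, so it suffices to treat
\[
A_0=\{K\in\cR:\ \xi\le t,\ \beta<\gamma\}.
\]
On $A_0$ we have $r^2B^2\le2kt$ and $r\Gamma\preceq2I$.

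We first discard a part of $A_0$ of probability at most $e^{-3L}$. Remove the events $\xi\le e^{-20L}$ and
$\|\psi^TK\|>R:=C\sqrt{k+L}$. By Lemma~\ref{wegner} and (F1), each has probability at most $e^{-4L}$. What remains
meets $O(L\log m)$ classes. On it,
\[
\det(I+r\Gamma)\ge e^{r\,\tr\Gamma/2},\qquad rBR+r^2B^2\le Ck_t .
\]
Apply \eqref{cov} with $H=rI$, and bound its left side by one. For a large enough $C$, this shows that in each class
the remaining points with $r\,\tr\Gamma>Ck_t$ have probability at most $e^{-4L}$. Remove these points too.

Let $A$ be what is left in one class. On $A$ we have $r^2\tr\Gamma^2\le Ck_t$. Put $J={\rm diag}(1,-1)$ and
$h=4\gamma r$. Then $S\pm hJ\succ0$ on $A$. By Lemmas~\ref{reg} and~\ref{ident}(a), the maps $\Theta_{\pm hJ}$ send $A$
injectively into $\cR$ and preserve $Y$ and $\rho$. Their images lie in the same class and satisfy
$\beta\ge h/(2r)-\gamma=\gamma$.

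The eigenvalues of $hJ\Gamma$ are those of $h\Gamma^{1/2}J\Gamma^{1/2}$. They lie in $[-\frac12,\frac12]$, and their
squares sum to at most $h^2\tr\Gamma^2$. The product of the integrands in \eqref{cov} for $H=hJ$ and $H=-hJ$ is thus at least
\[
\exp(-2h^2\tr\Gamma^2-2h^2B^2)\ge c
\]
on $A$. By the inequality of arithmetic and geometric means, $\P(\Theta_{hJ}A)+\P(\Theta_{-hJ}A)\ge c\,\P(A)$.
Summing over the classes, which are disjoint, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}

Put $u(y)=\E_0\log(1/q)$ for $m^{-0.9}\le y\le m^{-0.7}$, and $b(y)=\E_0\beta^2$ for $y>0$. Neither depends on $\theta$.
By Lemmas~\ref{energy} and~\ref{wegner}, $u$ is finite and $u\ge-\log C_1$. We claim that on the domain of $u$,
\begin{equation}\label{key}
u\le18L,\qquad b\ge c\min\{e^{u/8}/k,\ L^{-3}\}.
\end{equation}
Since $\P(\cR\cap\cE)\ge e^{-L}/2$ and $\P(\cE^c)\le1/m$, Lemmas~\ref{wegner} and~\ref{aniso} give
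\begin{equation}\label{cond}
\P_0(\xi\le e^{-s})\le e^{2L-s/4},\qquad b\ge\frac{c}{k\sqrt t+L}\big(\P_0(\xi\le t)-e^{-L}\big)
\end{equation}
for $s\ge0$ and $0<t\le16C_1^2$.

Suppose first that $u\le4+2\log C_1$. Lemma~\ref{energy} and Markov's inequality give $\P_0(\xi\le16C_1^2)\ge1/2$.
Hence $b\ge c/(k+L)$, which implies \eqref{key}.

Now suppose that $u>4+2\log C_1$. Lemma~\ref{energy} and Jensen's inequality give $\E_0\log(1/\xi)\ge u-\log C_1$. Therefore
\[
\int_{u/2}^\infty\P_0(\xi\le e^{-s})\,ds\ \ge\ \frac u2-\log C_1\ >\ \int_{u/2}^\infty s^{-2}ds .
\]
So some $s\ge u/2$ satisfies $\P_0(\xi\le e^{-s})\ge s^{-2}$. The first inequality in \eqref{cond} forces $s\le9L$.
The second then gives $b\ge cs^{-2}/(ke^{-s/2}+L)$. This proves \eqref{key}.

We now average Lemma~\ref{ident}(b) over $\theta$ and integrate from $y$ to $\infty$. There is no boundary term at
infinity, because $\log q$ is smooth in $z$ at $0$. Taking expectations, we obtain
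\[
u'(y)=\int_y^\infty\frac{b(s)-\beta_0(s)^2}{\sinh^2s}\,ds\ \ge\ \int_y^\infty\frac{b(s)}{\sinh^2s}\,ds-m^{-2},
\]
since the term with $\beta_0$ equals $m(\coth(my)-1)$. In particular, $u\ge u(y)-1$ on $[2y,4y]$, and
\[
u(2y)-u(y)\ge\tfrac15\inf_{[2y,4y]}b-m^{-2}.
\]
By \eqref{key}, the numbers $u_i=u(2^im^{-0.9})$ satisfy
\[
u_{i+1}\ge u_i+c\min\{e^{u_i/8}/k,\ L^{-3}\},\qquad 0\le i\le0.2\log_2m-2 .
\]
For each integer $j$, at most $C(ke^{-j/8}+L^3)$ of them lie in $[j,j+1)$. All of them lie in $[-\log C_1,18L]$.
Summing over $j$ gives $\log m\le C(k+L^4)$. As $L^4=o(\log m)$, we conclude that $\log m\le Ck$. \qed

\section{Nonsingularity for large $k$}\label{sec:large}

We need some estimates for Toeplitz matrices. For $Z\in\R^{m\times k}$, let $Z_1,\ldots,Z_m\in\C^k$ be the rows of $UZ$,
and put $Z_b=0$ for $b>m$. For a power of two $w\in[1,2m]$ and $j\ge1$, let
\[
Z_{w,j}(\theta)=w^{-1/2}\sum_{(j-1)w<b\le jw}Z_be^{ib\theta}.
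\]
Choose $D$ with $k\le2^D<2k$, and let $\mathbf Z_w(\theta)$ be the matrix with rows $Z_{w,j}(\theta)$, $1\le j\le2^D$.
Define the seminorms
\[
\nu_0(Z)=\max_{w,j,\theta}\|Z_{w,j}(\theta)\|,\qquad \nu_1(Z)=\max_{w,\theta}\|\mathbf Z_w(\theta)\|_\op .
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{toep}
Let $C\log m\le k\le m$.
\begin{enumerate}[\rm (a)]
\item A standard Gaussian element $G$ of $(\cT,\|\cdot\|)$ satisfies $\E\|G\|_\op\le C\sqrt{\log m}$.
\item $\E\nu_1(K)\le C\sqrt k$.
\item $\|EZ\|\le C\big(\sqrt{\nu_0(Z)\nu_1(Z)}+\sqrt{(\log m)/k}\;\nu_1(Z)\big)\|E\|$ for all $E\in\cT$ and all $Z$.
\item With probability at least $0.9$, $\max_a\|K_a\|\le2\sqrt k$ and $\|EK\|\ge\frac12\sqrt k\,\|E\|$ for all $E\in\cT$.
\end{enumerate}
\end{lemma}

Put $\delta=c_0\epsilon$ for a small absolute constant $c_0$. We may assume that $C_0\delta^{-2}\log m\le k\le m$ for a large
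absolute constant $C_0$. For $0\le\tau\le1$, let
\[
\hat K=[\sqrt\tau\,K,\ \sqrt{(1-\tau)k}\,I].
\]
For $r=1,2,3$, let $\cG_\tau(r)$ be the set of $K$ for which there is $X\in\cT$ such that $\hat Y=X^{-1}\hat K$ is flat and,
with $Y=X^{-1}K$,
\begin{equation}\label{good}
\|X-I\|_\op\le r\delta,\qquad\max_a\|Y_a\|\le3r\sqrt k,\qquad \|EY\|\ge\frac{\sqrt k}{4r}\|E\|\quad\forall E\in\cT .
\end{equation}
These sets are invariant under rotations and under $K\mapsto-K$. They are jointly closed in $(\tau,K)$.

Let $K,K'\in\cG_\tau(3)$. Then \eqref{two} gives $\|\hat Y-\hat Y'\|\le2\sqrt\tau\,\|K-K'\|$. Using also
$(X-X')Y=K-K'-X'(Y-Y')$ and \eqref{good}, we get
\begin{equation}\label{lip}
\|Y-Y'\|\le2\|K-K'\|,\qquad\|X-X'\|\le48k^{-1/2}\|K-K'\| .
\end{equation}
This includes $\tau=0$, where $X=I$. In particular, $X$ is unique. The flatness equations are smooth in $(\tau,K,X)$, and
their derivative in $X$ is definite, as in Lemma~\ref{reg}. The implicit function theorem therefore gives
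\begin{equation}\label{open}
K\in\cG_\tau(2)\ \Longrightarrow\ K'\in\cG_{\tau'}(3)\mbox{ for all }(\tau',K')\mbox{ near }(\tau,K).
\end{equation}

\begin{lemma}\label{boot}
For every $\tau\in[0,1]$ the following statements hold.
\begin{enumerate}[\rm (a)]
\item If $\P(\cG_\tau(1))\ge1/2$, then $\P(\cG_\tau(2))\ge1-e^{-\delta^2k/5000}$.
\item If $\P(\cG_\tau(3))\ge1-\delta^2$, then $\P(\cG_\tau(1))\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a segment of length at most $\delta\sqrt k/48$ that starts in $\cG_\tau(1)$. By \eqref{lip}, each of its points in
$\cG_\tau(3)$ lies in $\cG_\tau(2)$. By \eqref{open} and closedness, the whole segment lies in $\cG_\tau(2)$. Part (a) now
follows from (F1).

For (b), extend $X$ and $Y$ from $\cG_\tau(3)$ to all $K$ by Kirszbraun's theorem, keeping the constants in \eqref{lip}.
Average the extensions over rotations and sign changes so that they are equivariant. Then $\E X=\bar tI$ for a scalar
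$\bar t$, and $Z:=Y-K$ has mean zero. Also $\E Z_aZ_b^*=0$ for $a\ne b$, since rotations multiply different rows by different
characters.

By (F2) and Lemma~\ref{toep},
\begin{equation}\label{e1}
\E\|X-\bar tI\|_\op\le C\sqrt{(\log m)/k},\qquad \E\nu_1(Z)\le C\sqrt k .
\end{equation}

We next bound $\nu_0(Z)$. At almost every point of $\cG_\tau(3)$ we may differentiate $XY=K$, which gives
\[
\dot Z_a=-((X-I)\dot Y)_a-(\dot XY)_a .
\]
As a linear map of $\dot K$, the first term has rank at most $2k$ and operator norm at most $6\delta$. The second term is the
composition of $DX$, whose operator norm is at most $48/\sqrt k$, with $E\mapsto(EY)_a$. The latter map has squared Frobenius norm
\[
\sum_{b=1}^m\frac{\|Y_b\|^2}{m-|a-b|}\le Ck\log m .
\]
Hence $\|DZ_a\|^2\le C(\delta^2k+\log m)$ almost everywhere on $\cG_\tau(3)$. Elsewhere $\|DZ_a\|^2\le18k$. The Poincar\'e
inequality gives $\E\|Z_a\|^2\le C\delta^2k$. Since the rows are uncorrelated, the same bound holds for $\E\|Z_{w,j}(\theta)\|^2$.
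Each $Z_{w,j}(\theta)$ is $3$-Lipschitz in $K$, so (F1) and (F3) yield
\begin{equation}\label{e2}
\E\nu_0(Z)\le C\delta\sqrt k .
\end{equation}

By Markov's inequality, with probability at least $1/2$ all of the following hold: $K\in\cG_\tau(3)$; the event in
Lemma~\ref{toep}(d); the bounds \eqref{e1} and \eqref{e2} without expectations and with larger constants; and
$|\,\|K\|-\sqrt{km}\,|\le C$. On this event,
\[
\|\hat K-\bar t\hat Y\|\le\sqrt{km}\,\|X-\bar tI\|_\op,\qquad\|\hat Y\|=\sqrt{km},\qquad\bar t>0 .
\]
It follows that $|\bar t-1|\le C\sqrt{(\log m)/k}$, and so $\|X-I\|_\op\le\delta$ when $C_0$ is large. When $c_0$ is small,
$\max_a\|Z_a\|\le\sqrt k$, and Lemma~\ref{toep}(c) gives $\|EZ\|\le C\sqrt{\delta k}\,\|E\|\le\frac14\sqrt k\,\|E\|$. Thus
$Y=K+Z$ satisfies \eqref{good} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(b)}]
Let $\mathcal J$ be the set of $\tau$ with $\P(\cG_\tau(2))\ge1-e^{-\delta^2k/5000}$. It contains $0$ by Lemmas~\ref{toep}(d)
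and~\ref{boot}(a). It is closed, by joint closedness and Fatou's lemma.

Since $\delta^2\ge1/m$, we have $e^{-\delta^2k/5000}\le\delta^2/2$. If $\tau\in\mathcal J$, then \eqref{open} and Fatou's lemma give
$\P(\cG_{\tau'}(3))\ge1-\delta^2$ for $\tau'$ near $\tau$. By Lemma~\ref{boot}, $\tau'\in\mathcal J$. Hence $\mathcal J=[0,1]$.

For $K\in\cG_1(2)$, condition \eqref{KKT} holds. So $M^*=mX/\tr X$ is optimal, and $\|M^*-I\|_\op\le5\delta\le\epsilon$. By \eqref{two}
and \eqref{good}, it is the only positive definite optimal moment matrix. A singular one cannot exist either, since its average with
$M^*$ would be positive definite and optimal.
\end{proof}

\section{Concluding remarks}\label{conclude}

We have determined, up to a constant factor, how many random linear functions must be of interest before the A-optimal trigonometric
design becomes nonsingular. We have not determined the constant. A formal scale-by-scale calculation, which we have not made rigorous,
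suggests a sharp transition at $k\sim\log_2m$.

The proofs use rotation invariance and the linear form of condition \eqref{KKT}. The same question remains open for the D- and $p$th mean
criteria, for polynomial regression on an interval, and for models with several factors.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{incr}]
The bound on $\|K\|$ follows from (F1). It implies $0\le\sigma_{N-n}\le\sigma_N\le2km$, which settles $n>N/4$. Each $\sigma_n$ is
$\sqrt{km}$-Lipschitz. By (F1), it therefore suffices to prove $\E\sigma_N-\E\sigma_{N-n}\le Cnk$ for $m^{0.7}\le n\le N/4$.

Let $\cW$ be the isonormal Gaussian process on $L^2([-\pi,\pi],d\theta/2\pi;\R^k)$. We may realize $\langle K,Z\rangle$ as
$\cW(Z(\cdot))$. All suprema below are over the feasible set of $\sigma_N$.

Put $\alpha=1-2n/N$ and $(P_0Z)(\theta)=Z(\alpha\theta)$. By scaling, $\E\sup\cW(P_0Z)=\alpha^{-1/2}\E\sup\cW(1_AZ)$ for any arc $A$ of
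length $2\pi\alpha$. Averaging over such arcs gives
\[
\E\sup\cW(P_0Z)\ge\sqrt\alpha\,\E\sigma_N .
\]

Let $\chi$ be the convolution of $1_{[-\pi,\pi]}$ with the Fej\'er kernel $(1-\cos nt)/(\pi nt^2)$, and define
\[
(PZ)(\theta)=\sum_{j\in\mathbb Z}\chi(\theta+2\pi j)\,Z(\alpha(\theta+2\pi j)).
\]
The translates of $\chi$ form a nonnegative partition of unity, and $\chi$ has spectrum in $[-n,n]$. Since $\alpha N+n=N-n$, the
function $PZ$ is feasible for $\sigma_{N-n}$.

On $[-\pi,\pi]$ we have $1-\chi(\theta)\le C/(1+n(\pi-|\theta|))$. The components of $x$ are bounded by $\sqrt2$. Hence $P-P_0$ maps each of
the $km$ basis elements to a function of squared norm at most $C/n$. Feasible $Z$ satisfy $\|Z\|\le\sqrt{km}$, so
$\E\sup|\cW((P-P_0)Z)|\le Ckm/\sqrt n$. Using $\E\sigma_N\le km$, we conclude that
\[
\E\sigma_N-\E\sigma_{N-n}\le km\,(2n/N+Cn^{-1/2})\le Cnk .\qedhere
\]
\end{proof}

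\begin{proof}[Proof of Lemma~\ref{toep}]
Split $UEU^*$ into its lower triangle and its strict upper triangle. Reverse the rows of the first and the columns of the second.
Each becomes a Hankel matrix $H=(h_{a+b-1})_{a,b\ge1}$ with $h_s=0$ for $s>m$ and $\|H\|^2=\sum_ss|h_s|^2\le\|E\|^2$. Reversing the rows
of $UZ$ only conjugates them, so the same estimates apply to both triangles. Let $H_l$ keep the entries with $2^l\le s<2^{l+1}$, and put
$\hat h_l(\theta)=\sum_{2^l\le s<2^{l+1}}h_se^{is\theta}$. There are $O(\log m)$ values of $l$.

(a) Let $\Pi_l$ project onto the indices in $(2^{l-1},2^{l+1}]$. Then $\sum_l\Pi_l\preceq2I$ and
\[
H_l=H_l\Pi_l+\Pi_lH_l-\Pi_lH_l\Pi_l .
\]
The bilinear form of $H_l$ is the integral of $\hat h_l$ against the product of the Fourier series of its two arguments. Applying
Cauchy--Schwarz to each of the three sums over $l$ gives
\[
\|H\|_\op\le C\sup_\theta\Big(\sum_l|\hat h_l(\theta)|^2\Big)^{1/2}.
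\]
Since $|\hat h_l(\theta)|\le\|H_l\|$, the map $E\mapsto(\hat h_l(\theta))_l$ is a contraction into a space of dimension $O(\log m)$.
Now use (F1) and (F3).

(b) The map $K\mapsto\mathbf K_w(\theta)$ is a contraction into $\C^{2^D\times k}$. A standard Gaussian matrix of this size has expected
spectral norm at most $C\sqrt k$. Apply (F2), and then (F1) and (F3).

(c) Say that the entry $(a,b)$ of $H_l$ has \emph{depth} $d\ge0$ if $2^{l-d}<a\le2^{l+1-d}$. The entries of depth at least $d$ lie in the rows
$a\le w:=2^{l+1-d}$ and the columns $b\le2^dw$.

Take a test array $(A_a)_{a\le w}$ with rows in $\C^k$, and let $\hat A(\theta)=\sum_aA_ae^{ia\theta}$. Each frequency occurs in at most two of
the scalar products $\hat A\cdot Z_{w,j}$. Parseval's identity therefore gives
\[
\Big|\sum_{a\le w}A_a\cdot(H_lUZ)_a\Big|
\le2^{-l/2}\|H_l\|\Big(2w\int\sum_{j\le2^d}|\hat A\cdot Z_{w,j}|^2\frac{d\theta}{2\pi}\Big)^{1/2}.
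\]
For $d\le D$, the right side is at most $2\min\{\nu_0,2^{-d/2}\nu_1\}\|H_l\|\|A\|$, where $\nu_i=\nu_i(Z)$.

For a fixed depth $d<D$, different values of $l$ occupy disjoint rows, so their contributions are orthogonal. For the part of depth at
least $D$, use $\sum_l\|H_l\|\le C\sqrt{\log m}\,\|H\|$. Let $E^{\ge d_0}$ be the part of $UEU^*$ of depth at least $d_0$, where $d_0\le D$.
We have shown that
\begin{equation}\label{depth}
\|E^{\ge d_0}UZ\|\le C\|E\|\Big(\sum_{d\ge d_0}\min\{\nu_0,2^{-d/2}\nu_1\}+\sqrt{(\log m)/k}\;\nu_1\Big).
\end{equation}
Take $d_0=0$ and bound each minimum by $2^{-d/4}\sqrt{\nu_0\nu_1}$.

(d) By (F1), the bound on the rows holds with probability at least $0.99$. By (b) and \eqref{depth}, there is an absolute constant $d_0\ge3$
such that, with probability at least $0.95$,
\[
\|E^{\ge d_0}UK\|\le\tfrac18\sqrt k\,\|E\|\qquad\forall E\in\cT .
\]

Regard $\mathcal L(E)=(UEU^*-E^{\ge d_0})U$ as a real $2m\times m$ matrix. At most a fraction $2^{1-d_0}$ of each diagonal has been removed, so
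$\frac34\|E\|^2\le\|\mathcal L(E)\|^2\le\|E\|^2$. Let $\mathcal L_j=\mathcal L(E_j)$ for an orthonormal basis $E_j$ of $\cT$. In each triangle, a
given row retains entries for at most $d_0$ values of $l$. Since $\sum_{2^l\le s<2^{l+1}}1/s\le1$, it follows that
$\sum_j\mathcal L_j\mathcal L_j^T\preceq2d_0I$.

For a column $g$ of $K$, let $Q$ be the Gram matrix of the vectors $\mathcal L_jg$. Then $\frac34I\preceq\E Q\preceq I$. The inequality
$\E(g^TAg)^2\le(\tr A)^2+2\|A\|^2$ gives $\E Q^2\preceq vI$ with $v=1+4d_0$. For $s>0$,
\[
\E e^{-sQ}\preceq I-s\,\E Q+\tfrac12s^2\E Q^2\preceq e^{-3s/4+s^2v/2}I .
\]
Let $Q_1,\ldots,Q_k$ correspond to the columns of $K$. The matrix Laplace transform bound \cite{Tro}, with $s=1/(4v)$, gives
\[
\P\Big(\lambda_{\min}\Big(\sum_iQ_i\Big)\le\frac k2\Big)\le e^{sk/2}\,\tr\exp\Big(\sum_i\log\E e^{-sQ_i}\Big)\le2m\,e^{-k/(32v)}\le0.01 .
\]
Outside these exceptional events, $\|EK\|\ge(2^{-1/2}-\frac18)\sqrt k\,\|E\|\ge\frac12\sqrt k\,\|E\|$.
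\end{proof}

\end{document}
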